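# Deep Learning for Individual Heterogeneity under Exclusion Restrictions: Well-Posedness, Rank and Order Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Farrell, Liang, and Misra enrich a structural model by making its parameters unknown functions of covariates. Their inference requires the model to be identified at each covariate value. We study nonlinear models that fail this requirement and rely instead on exclusion restrictions: each parameter function uses only some blocks of covariates, with arbitrary overlaps. First, identification among measurable functions implies well-posedness, with no smoothness restriction on those functions. This needs a compact parameter space, a continuous and dominated conditional risk, and a joint density for the blocks relative to the product of their marginals. Second, we give a necessary and sufficient rank condition. For smooth models with a continuous interior truth and a density bounded above and below on a compact product, the risk has quadratic curvature exactly when every covariate value lies in a finite grid on which an ordinary parametric model is identified with full rank. Third, we give an order condition. If the data reveal $r$ quantities at each covariate value, any number of parameter functions is identified in a generic smooth model, provided fewer than $r$ of them use every block, the truth is Lipschitz, and each block moves it. Under the rank condition and Hölder smoothness, structured deep networks converge at a rate set by the largest number of covariates in any one parameter. When the parameters and the design have smoothness above half that number, they yield root-$n$ normal inference, even if the conditional Hessian is singular everywhere.

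**Keywords:** Deep Learning, Exclusion Restrictions, Identification, Heterogeneity, Structural Modeling, Semiparametric Inference

## 1 Introduction

This paper asks when exclusion restrictions make the heterogeneity in a structural model learnable. Farrell, Liang, and Misra (2021), henceforth FLM, take a parametric model with loss $\ell(Y,T,\theta)$ and replace $\theta$ by a function $\theta(X)$ of observed characteristics. They fit this function with a deep network and conduct inference on averages $\mu_0=E[H(X,\theta_0(X))]$. Their rates assume that the risk is quadratically curved about $\theta_0$. Their primitive condition for curvature, and their influence function, require the conditional Hessian $\Lambda(x)$ of the loss to be invertible at every $x$. In effect, the model must be identified from data on a single type of individual.

Many economic models are not. Suppose a lender mails offers at two interest rates and some recipients never read them. Each type has an attention probability, a price coefficient, and a baseline utility, but reveals only two application rates. The usual remedy is to assume that some covariates do not affect some parameters. This is how attention is separated from taste (Goeree, 2008), and patience from payoffs (Magnac and Thesmar, 2002; Abbring and Daljord, 2020). In a network an exclusion restriction is a missing connection, and FLM note that it is easy to impose.

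It is harder to say what such a restriction delivers. An identified function may depend discontinuously on the distribution of the data (Newey and Powell, 2003). The rank condition of Rothenberg (1971), carried over to function spaces, does not even imply local identification (Chen, Chernozhukov, Lee, and Newey, 2014). Nor is it clear how to count equations and unknowns when the unknowns are functions of different variables. We resolve these three difficulties for arbitrary patterns of exclusions.

1. **Identification implies well-posedness** (Theorem 1). Suppose the parameter space is compact, the conditional risk is continuous and dominated, and the covariate blocks have a joint density. If $\theta_0$ is the only measurable minimizer of the risk, every near-minimizer is close to it in $L_2$.
2. **Rank condition** (Theorem 2). Consider a smooth model with a continuous interior truth and a density bounded above and below on a compact product. Quadratic curvature holds if and only if the model and its linearization have unique solutions on every *slice*, obtained by holding some blocks fixed. It is also equivalent to the classical parametric conditions on finite grids.
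3. **Order condition** (Theorem 3). Suppose each type reveals $r$ quantities, and the truth is Lipschitz and varies with each block. Then almost every polynomial perturbation of a smooth model is identified if fewer than $r$ parameters use all blocks. One excluded block suffices for each remaining parameter, however many there are. The threshold cannot be raised.

Under the rank condition and Hölder smoothness we then obtain deep learning rates and, with enough smoothness, root-$n$ inference (Theorems 4–6).

The closest statistical work is on structured regression, a class formulated generally by Mammen and Nielsen (2003). Norm inequalities like ours are known for additive and interaction models (Stone, 1994; Mammen, Linton, and Nielsen, 1999), and for linear indices with univariate coefficient functions (Lee, Mammen, and Park, 2012). Those models are linear in the unknown functions after a link. Ours may be nonlinear, the arguments may overlap in any way, and the condition is necessary as well as sufficient. Other connections are discussed where they arise.

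Section 2 sets out the framework. Section 3 contains the main results and Section 4 treats estimation and inference. Section 5 gives examples, Section 6 discusses extensions and limits, and Section 7 concludes. The theorems are proved in the appendix.

## 2 A Framework for Enriched Models with Exclusion Restrictions

We observe a random sample of $W=(Y,T,X)$. The covariates are grouped into blocks, $X=(X_1,\dots,X_d)\in\mathcal X=\prod_j\mathcal X_j$. Write $[d]=\{1,\dots,d\}$, $x_B=(x_j)_{j\in B}$, and $x_{-B}$ for the remaining blocks. Let $Q_j$ be the law of $X_j$ and $Q=\bigotimes_jQ_j$. The blocks need not be independent.

The parametric model has parameter $b\in\Theta=\prod_{k=1}^{d_\theta}\Theta_k$, a product of compact intervals. The researcher chooses sets $S_1,\dots,S_{d_\theta}\subseteq[d]$, and the enriched parameter space is
$$
\mathcal H=\{\theta:\mathcal X\to\Theta\text{ measurable}:\ \theta_k(x)\text{ depends only on }x_{S_k}\text{ for each }k\}.
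$$
FLM's leading case is $S_k=[d]$ for all $k$. A homogeneous parameter has $S_k=\emptyset$. Define
$$
\rho(x,b)=E[\ell(Y,T,b)\mid X=x],\qquad L(\theta)=E[\rho(X,\theta(X))],\qquad \mu(\theta)=E[H(X,\theta(X))],
$$
where $H$ is a known scalar function. We write $|\cdot|$ for the norm of a vector and $\|\cdot\|$ for the $L_2(X)$ norm. The positive constants $c$ and $C$ may change from line to line.

In the lending example, $\rho(x,\cdot)$ is minimized along a whole curve for every $x$. Any identification must come from the requirement that the chosen points fit together into an element of $\mathcal H$.

## 3 Identification and Well-Posedness

### 3.1 Identification Implies Well-Posedness

**Assumption 1.** (i) Each $\mathcal X_j$ is Polish, and the law of $X$ is absolutely continuous with respect to $Q$. (ii) The functions $\rho$ and $H$ are measurable in $x$, continuous in $b$, and bounded in absolute value by an integrable function of $x$.

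This allows discrete, continuous, or infinite-dimensional blocks, and losses that are not differentiable.

**Theorem 1.** *Let Assumption 1 hold, let $L_*=\inf_{\mathcal H}L$, and let $\mathcal H_0$ be the set of minimizers.*

*(a) $\mathcal H_0$ is not empty.*

*(b) $\mu$ attains its maximum on $\mathcal H_0$, and*
$$
\lim_{\eta\downarrow0}\ \sup\{\mu(\theta):\theta\in\mathcal H,\ L(\theta)\le L_*+\eta\}=\max_{\mathcal H_0}\mu .
$$

*(c) If every element of $\mathcal H_0$ equals $\theta_0$ almost surely, then for every $\epsilon>0$,*
$$
\inf\{L(\theta)-L(\theta_0):\theta\in\mathcal H,\ \|\theta-\theta_0\|\ge\epsilon\}>0 .
$$

By (c), in an identified model any estimator in $\mathcal H$ with vanishing excess risk is consistent. By (b), in a partially identified model the near-minimizers recover the sharp bounds on $\mu$.

The set $\mathcal H$ is in general not compact in $L_2$, so near-minimizers can oscillate ever faster. In instrumental variables problems this is the source of ill-posedness, and it is controlled by smoothness restrictions or penalties (Chen and Pouzo, 2012). We show instead that any oscillating sequence has a limit that is a mixture of ordinary elements of $\mathcal H$. The proof samples the functions on an infinite random grid and applies the representation of exchangeable arrays due to Aldous (1981) and Hoover (1979). We borrow this way of taking limits from the theory of large graphs (Diaconis and Janson, 2008; Austin, 2008).

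**Remark 1.** Part (a) says that a team whose $k$th member observes $X_{S_k}$ has an optimal strategy. For disjoint $S_k$ this is known; see Yüksel (2020), and Milgrom and Weber (1985) for the absolute continuity condition. Saldi (2023) treats information common to all members. We know of no earlier result for general overlaps, such as $\{1,2\},\{2,3\},\{1,3\}$. ♣

**Remark 2.** Absolute continuity cannot be dropped. Let $X_1$ be uniform on $\mathbb R/\mathbb Z$ and let $\gamma$ be irrational. An independent fair coin sets $X_2=X_1$ or $X_2=X_1+\gamma$. Put $\rho=(b_1-b_2)^2$ in the first case and $\rho=(b_1+b_2)^2$ in the second, with $S_k=\{k\}$ and $\Theta=[-1,1]^2$. Zero risk forces $\theta_1=\theta_2$ and $\theta_1(\cdot+\gamma)=-\theta_1$, so all Fourier coefficients vanish and $\theta_0=0$ is identified. But $\theta_1=\theta_2=\cos(2\pi m\,\cdot)$ has vanishing risk along integers with $m\gamma\to1/2$ modulo one. ♣

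### 3.2 The Rank Condition

Rates of convergence need a quantitative form of Theorem 1.

**Assumption 2.** (i) Each $\mathcal X_j$ is a compact metric space and is the support of $Q_j$. The density of $X$ with respect to $Q$ is bounded above and away from zero. (ii) $\theta_0\in\mathcal H$ is continuous, with values in the interior of $\Theta$. (iii) There is a map $\Phi(x,b)$ into $\mathbb R^r$ or a separable Hilbert space, whose derivative $\Phi_\theta$ in $b$ is continuous on $\mathcal X\times\Theta$, such that
$$
c\,|\Phi(x,b)-\Phi(x,\theta_0(x))|^2\le\rho(x,b)-\rho(x,\theta_0(x))\le C\,|\Phi(x,b)-\Phi(x,\theta_0(x))|^2 .
$$

We call $\Phi$ the reduced form. In a choice model it lists the choice probabilities at each treatment level. The assumption does not impose identification. Put
$$
R(x,u)=\Phi(x,\theta_0(x)+u)-\Phi(x,\theta_0(x)),\qquad J(x)=\Phi_\theta(x,\theta_0(x)).
$$
We consider the equations
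$$
R(x,u(x))=0\qquad\text{and}\qquad J(x)u(x)=0\tag{3.1}
$$
on two kinds of subsets of $\mathcal X$.

* A **slice** $(B,z)$ is the set $\{x:x_B=z\}$, with measure $Q_{-B}=\bigotimes_{j\notin B}Q_j$. Its free parameters are $K(B)=\{k:S_k\supseteq B\}$. A perturbation is a bounded measurable $u$ with $u_k=0$ for $k\notin K(B)$, and with $u_k$ a function of $x_{S_k\setminus B}$ otherwise. The slice with $B=\emptyset$ is the whole model, and those with $B=[d]$ are single points.
* A **grid** is a product $G_1\times\dots\times G_d$ of finite sets, with counting measure. A perturbation is any $u$ on the grid with each $u_k$ a function of $x_{S_k}$. This is an ordinary parametric model.

A perturbation is *admissible* if $\theta_0+u$ takes values in $\Theta$. A slice or grid is *identified* if zero is the only admissible solution of the first equation in (3.1). It has *full rank* if zero is the only perturbation solving the second. Equations and uniqueness are understood almost everywhere. It is *regular* if both properties hold.

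**Theorem 2.** *Under Assumption 2 the following are equivalent.*

*(a) There is $c>0$ such that $L(\theta)-L(\theta_0)\ge c\|\theta-\theta_0\|^2$ for all $\theta\in\mathcal H$.*

*(b) Every slice is regular.*

*(c) Every $x\in\mathcal X$ belongs to a regular grid.*

*When they hold, every sufficiently fine grid is regular, and for all $\theta\in\mathcal H$ and $2\le q\le\infty$,*
$$
\|\theta-\theta_0\|_{L_q}\le C\,\|\Phi(\cdot,\theta)-\Phi(\cdot,\theta_0)\|_{L_q}.\tag{3.2}
$$

We call these equivalent statements the *rank condition*. Statement (a) is the curvature in FLM's Assumption 1. Statement (b) contains no constants: it asks only that certain equations have no nonzero solution, which is what an identification argument normally shows. Statement (c) is finite-dimensional, and its Jacobian can be evaluated by automatic differentiation.

Without exclusions, (c) can be checked on one-point grids. It then reduces to pointwise identification and full column rank of $J(x)$, which for a smooth loss is invertibility of $\Lambda(x)$. Thus FLM's advice to think of one parametric model per type extends to exclusion restrictions, with a grid of types in place of a single type.

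**Corollary 1.** *Under Assumption 2, every slice has full rank if and only if the inequality in Theorem 2(a) holds on some supremum-norm ball in $\mathcal H$ about $\theta_0$.*

For general nonlinear problems, Chen et al. (2014) need either a surjective derivative or a restricted neighborhood that links nonlinearity to the derivative. Here injectivity on slices is enough.

### 3.3 The Order Condition

Call parameter $k$ *unrestricted* if $S_k=[d]$ and *restricted* otherwise. Let $d_F$ be the number of unrestricted parameters.

**Assumption 3.** (i) $\mathcal X=[0,1]^{d_X}$, the blocks are groups of coordinates, and $\theta_0$ is Lipschitz. (ii) For every $j$ and $x_{-j}$, the law of $\theta_0(X_j,x_{-j})$ has no atoms. (iii) $\Phi(x,b)=\Phi(b)$ is twice continuously differentiable, with values in $\mathbb R^r$.

Part (ii) is a relevance condition: each block moves some parameter. Let $m=d_\theta+d_X+1$. Let $\Phi_a$ be $\Phi$ plus the $\mathbb R^r$-valued polynomial in $b$ of degree at most $2m^d$ with coefficient vector $a$. The perturbation may be arbitrarily small, and it does not involve $x$.

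**Theorem 3.** *Let Assumptions 2(i), 2(ii), and 3 hold. If $d_F<r$, then (a) and (b) hold for Lebesgue almost every $a$.*

*(a) Every $\theta\in\mathcal H$ with $\Phi_a(\theta(X))=\Phi_a(\theta_0(X))$ almost surely equals $\theta_0$ almost surely.*

*(b) If the one-point slices are regular for $\Phi_a$, then $\Phi_a$ satisfies the rank condition. This proviso is vacuous when $d_F=0$.*

*Conversely:*

*(c) If $d_\theta>r$ and the unrestricted columns of $J(x)$ have rank $r$ at every $x$, then $\theta_0$ is not identified under $\Phi$.*

The hypothesis of (c) can hold whenever $d_F\ge r$ and $d_\theta>r$, and it survives small perturbations. So the condition $d_F<r$ is sharp, apart from the just-identified case $d_F=d_\theta=r$, which has no exclusions. In particular, one choice probability generically determines any number of parameter functions, with quadratic curvature, if each omits one relevant block.

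Generic identification of parametric models is studied by McManus (1992). Our use of polynomial perturbations follows Sauer, Yorke, and Casdagli (1991). A particular model may be exceptional, as the additive model is, and must be checked with Theorem 2.

## 4 Structured Deep Learning and Semiparametric Inference

### 4.1 Convergence for Structured Networks

**Assumption 4.** (i) $X$ has a Lebesgue density $g$ on $[0,1]^{d_X}$, bounded above and away from zero, and the blocks are groups of coordinates. (ii) The first three derivatives of $\ell$ in $b$ are uniformly bounded, as are $H$ and its first two derivatives in $b$.

Let $d_*\ge1$ be the largest number of scalar covariates in any $x_{S_k}$. For a smoothness level $p>0$, put
$$
K_n=\lceil n^{d_*/(2p+d_*)}\rceil,\qquad \epsilon_n^2=n^{-2p/(2p+d_*)}\log^3n .
$$
The class $\mathcal F_n\subset\mathcal H$ assigns each parameter a ReLU network in its own covariates, with output clipped to $\Theta_k$. A homogeneous parameter is a constant. Each network has depth of order $\log n$, width of order $K_n$, and order $K_n\log n$ nonzero weights, all in $[-1,1]$, with constants as in Schmidt-Hieber (2020, Theorem 5).

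By that theorem, $\mathcal F_n$ approximates each Hölder-$p$ element of $\mathcal H$ uniformly within $C\epsilon_n$. By his Lemma 5, its log covering number at supremum-norm radius $1/n$ is at most $Cn\epsilon_n^2$. Let $\hat\theta$ minimize the empirical loss over $\mathcal F_n$.

**Theorem 4.** *Let Assumptions 2 and 4 and the rank condition hold, and let $\theta_0$ be Hölder-$p$. Then $\|\hat\theta-\theta_0\|\le C\epsilon_n$ with probability at least $1-2e^{-n\epsilon_n^2}$ for large $n$.*

Up to logarithms, this is the rate for a regression on $d_*$ variables.

### 4.2 Influence Function

Let $\mathcal U$ be the space of square-integrable $\mathbb R^{d_\theta}$-valued functions that obey the exclusions, and let $\Lambda(x)=E[\ell_{\theta\theta}(Y,T,\theta_0(x))\mid X=x]$. We replace FLM's weight $\Lambda^{-1}H_\theta'$ by a solution $v_0\in\mathcal U$ of
$$
E[u(X)'\Lambda(X)v_0(X)]=E[H_\theta(X,\theta_0(X))u(X)]\quad\text{for all }u\in\mathcal U.\tag{4.1}
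$$
The score for $\mu_0=\mu(\theta_0)$ is
$$
\psi(w,\theta,v)=H(x,\theta(x))-v(x)'\ell_\theta(y,t,\theta(x)).
$$
This form is standard (Newey, 1994; Chernozhukov et al., 2021; van der Laan et al., 2025). What is new is that existence, boundedness, and smoothness of $v_0$ are deduced from the rank condition.

**Theorem 5.** *Let Assumptions 2 and 4 and the rank condition hold.*

*(a) Equation (4.1) has a unique solution, and it is bounded.*

*(b) For $\theta\in\mathcal H$ and $v\in\mathcal U$ with $\|v\|_\infty\le M$,*
$$
|E\psi(W,\theta,v)-\mu_0|\le C_M\|\theta-\theta_0\|\big(\|\theta-\theta_0\|+\|v-v_0\|\big).
$$

*(c) If $g$, $\Lambda$, and $H_\theta(\cdot,\theta_0(\cdot))$ are Hölder-$p$ for a noninteger $p$, then so is $v_0$.*

### 4.3 Asymptotic Normality

Split the sample into three equal folds. Compute $\hat\theta$ on the first. On the second, let $\hat v$ minimize the average of
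$$
\tfrac12v(x_i)'\ell_{\theta\theta}(y_i,t_i,\hat\theta(x_i))v(x_i)-H_\theta(x_i,\hat\theta(x_i))v(x_i)\tag{4.2}
$$
over the same networks, now clipped to $[-M,M]$ for a fixed $M\ge\|v_0\|_\infty$. Evaluate $\psi(w_i,\hat\theta,\hat v)$ on the third. Rotate the folds, as in Chernozhukov et al. (2018), and let $\hat\mu$ and $\hat\Psi$ be the mean and variance of the $n$ resulting values.

**Theorem 6.** *Let Assumptions 2 and 4 and the rank condition hold. Suppose $\theta_0$, $g$, $\Lambda$, and $H_\theta(\cdot,\theta_0(\cdot))$ are Hölder-$p$ for a noninteger $p>d_*/2$, and $\Psi=\operatorname{Var}\psi(W,\theta_0,v_0)>0$. Then $\hat\Psi\to_p\Psi$ and*
$$
\sqrt n\,\hat\Psi^{-1/2}(\hat\mu-\mu_0)\to_d N(0,1).
$$

An integer $p$ can be lowered slightly. The procedure uses only ordinary derivatives of $\ell$ and $H$, and never inverts $\Lambda(x)$.

## 5 Examples

In each example $\Lambda(x)$ is singular everywhere. There are three blocks, the third containing common controls, and
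$$
S_1=\{1,3\},\qquad S_2=\{2,3\},\qquad S_3=\{1,2,3\}.
$$
We maintain Assumptions 2(i) and 2(ii), use the negative log-likelihood, and write $G$ for the logistic function. Call a function *additive at $x_3$* if, with $x_3$ fixed, it is a function of $x_1$ plus a function of $x_2$.

We use one elementary fact. For continuous $\tau>0$, the equation
$$
f_1(x_1)=f_2(x_2)\,\tau(x_1,x_2)\quad\text{a.e.}\tag{5.1}
$$
has a nonzero solution if and only if $\log\tau$ is additive. Indeed, in a nonzero solution both $f_1$ and $f_2$ are nonzero almost everywhere. The double differences of $\log\tau$ then vanish almost everywhere, and hence everywhere. Conversely, additivity gives a continuous nonzero solution.

### 5.1 Demand after Personalization

Suppose prices follow a known continuous rule $T=t(X)>0$, with no randomization, and $P[Y=1\mid X]=G(\theta_1+\theta_2T)$. Take $\Phi(x,b)=b_1+b_2t(x)$.

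On a slice that fixes $x_1$ or $x_2$, at most one parameter is free, so the slice is regular. On a slice that fixes only $x_3$, both equations in (3.1) are (5.1) with $\tau=t$. If all these slices are regular, so is the whole model, by Fubini's theorem. The rank condition therefore holds *if and only if there is no $x_3$ at which $\log t$ is additive*.

### 5.2 Heterogeneous Patience

A consumer may adopt a product in either of two periods. The adoption payoffs are $\theta_1$ and $\theta_3$, and the discount factor is $\theta_2$. With $V(s)=\log(1+e^s)$, the adoption hazards are $G(\theta_1-\theta_2V(\theta_3))$ and $G(\theta_3)$.

The second hazard determines $\theta_3$, and the first then has the form of Section 5.1. The rank condition holds *if and only if there is no $x_3$ at which $\log V(\theta_{03})$ is additive*.

### 5.3 Inattention

Return to the lender. Both prices $t\in\{0,1\}$ have conditional probability bounded away from zero, and the application rates are
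$$
q_t=\theta_1G(\theta_3+\theta_2t),\qquad \Theta_1\subset(0,1],\quad\Theta_2\subset(-\infty,0).
$$
Put $\alpha=1/\theta_1$ and $\kappa=e^{-\theta_2}>1$. Eliminating $\theta_3$ gives $1/q_1-\kappa/q_0=\alpha(1-\kappa)$. Any $(\alpha,\kappa)$ that reproduces the true rates therefore satisfies
$$
\frac{\alpha}{\alpha_0}-1=\frac{\kappa-\kappa_0}{\kappa-1}\,e^{-\theta_{03}},
$$
and the linearized equation is $u_\alpha/\alpha_0=u_\kappa e^{-\theta_{03}}/(\kappa_0-1)$. In both problems the equation for $q_0$ determines the third component.

At fixed $x_3$ these are instances of (5.1). If either $\alpha$ or $\kappa$ is held at the truth, so is the other. Hence the rank condition holds *if and only if there is no $x_3$ at which baseline utility $\theta_{03}$ is additive*.

A linear index for baseline utility thus fails the condition, and interactions are what identify the model. If $\theta_{03}$ is additive on a nonempty null set of values $x_3$, curvature fails but identification survives, and Theorem 1 still applies.

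## 6 Extensions

Theorems 1–3 use the loss only through $\rho$. They therefore cover conditional moment models with instruments $Z$, provided the covariates $X$ are exogenous. For a residual $\xi$, take $\rho(x,b)=E\big[|E[\xi(Y,T,b)\mid X,Z]|^2\mid X=x\big]$.

Some models need only normalizations. Under Assumption 2, suppose every slice with $B\ne\emptyset$ has full rank. Inequality (B.3), applied to the linearized model, gives $|u(x)|\le C_0\|u\|_{L_2(Q)}$ almost everywhere for bounded $u\in\mathcal U$ with $Ju=0$. An orthonormal family of such solutions then has $\sum_i|u^i(x)|^2\le d_\theta C_0^2$, so it has at most $d_\theta C_0^2$ members. Only finitely many directions are unidentified to first order.

The results have limits. The constants come from compactness and are not explicit. The inference is not uniform as the rank condition approaches failure. Identification rests on the form of $\Phi$ as well as on the exclusions. Like FLM, we analyze empirical risk minimizers and not a training algorithm.

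## 7 Conclusion

An enriched structural model need not be identified type by type. Under Assumption 1, identification through exclusion restrictions is automatically well posed. For smooth models, the curvature needed for deep learning is equivalent to classical identification conditions on finite grids, and identification holds generically under a simple count. Once the rank condition and smoothness are verified, estimation and inference need no further model-specific derivation.

## A Proof of Theorem 1

We use the Aldous–Hoover theorem in the following form (Kallenberg, 2005, Corollary 7.23). Let $(Z_i)_{i\in\mathbb N^d}$ take values in a Polish space, with a law invariant under separate permutations of the $d$ indices. Then it has the law of $\big(f((\xi_{B,i_B})_{B\subseteq[d]})\big)_i$ for some measurable $f$, where the $\xi_{B,i_B}$ are independent and uniform on $[0,1]$.

**Lemma 1.** *Under Assumption 1(i), every sequence $\theta^n\in\mathcal H$ has a subsequence and a jointly measurable random element $\theta_\omega$ of $\mathcal H$ such that*
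$$
E[h(X,\theta^n(X))]\to E_\omega E[h(X,\theta_\omega(X))]
$$
*for every $h$ with the properties in Assumption 1(ii).*

*Proof.* Draw $X_j^i\sim Q_j$ independently for $j\in[d]$ and $i\in\mathbb N$. Record these variables together with the values $\vartheta_k^n(i_{S_k})=\theta_k^n((X_j^{i_j})_{j\in S_k})$. The joint laws are tight, since the law of the draws is fixed and $\Theta$ is compact. Pass to a weak limit and set
$$
Z_i=\big((X_j^{i_j})_{j\le d},\ (\vartheta_k(i_{S_k}))_{k\le d_\theta}\big).
$$
Invariance under permutations passes to the limit, so the representation applies.

Consider a component of $Z_i$ that depends only on $i_S$. Choose $i'$ agreeing with $i$ exactly on $S$. The component takes the same value at $i$ and $i'$, and these two values are conditionally independent given $(\xi_{B,i_B})_{B\subseteq S}$. It is therefore almost surely a function of those variables. At $i=(1,\dots,1)$, dropping the index, we obtain
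$$
X_j=\chi_j(\xi_\emptyset,\xi_{\{j\}}),\qquad \vartheta_k=f_k((\xi_B)_{B\subseteq S_k}),
$$
with $f_k$ valued in $\Theta_k$.

Given $\xi_\emptyset$, the sequence $(X_j^i)_i$ is i.i.d. Its empirical measure converges to $Q_j$, so its conditional law is $Q_j$ almost surely. Hence $X_j$ is independent of $\xi_\emptyset$.

Let $\varphi_j(\xi_\emptyset,x_j,\cdot)$ be the conditional quantile function of $\xi_{\{j\}}$ given $\xi_\emptyset$ and $X_j=x_j$. Take new independent uniforms $U_j$, let $\omega=(\xi_\emptyset,(U_j)_j,(\xi_B)_{|B|\ge2})$, and define
$$
\theta_{\omega,k}(x)=f_k\big(\xi_\emptyset,\ (\varphi_j(\xi_\emptyset,x_j,U_j))_{j\in S_k},\ (\xi_B)_{B\subseteq S_k,|B|\ge2}\big).
$$
Then $\theta_\omega\in\mathcal H$ for every $\omega$.

Let $\tilde X\sim Q$ be independent of $\omega$. Given $\xi_\emptyset$, the pairs $(\tilde X_j,\varphi_j(\xi_\emptyset,\tilde X_j,U_j))$ are independent across $j$ and have the laws of $(X_j,\xi_{\{j\}})$. Thus $(\tilde X,\theta_\omega(\tilde X))$ has the law of $Z_{(1,\dots,1)}$, which is the weak limit of $(\tilde X,\theta^n(\tilde X))$.

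This proves the claim under $Q$ for bounded continuous $h$. Such functions are dense in $L_1(Q;C(\Theta))$, so the claim extends to that space. Apply it to $h$ times the density of $X$ with respect to $Q$. ∎

Apply the lemma to a minimizing sequence. Then $E_\omega L(\theta_\omega)=L_*$, so $\theta_\omega\in\mathcal H_0$ almost surely. This proves (a).

Let $\bar\mu$ be the limit in (b), so that $\bar\mu\ge\sup_{\mathcal H_0}\mu$. Choose the minimizing sequence with $\mu(\theta^n)\to\bar\mu$. Then $E_\omega\mu(\theta_\omega)=\bar\mu$, and some $\theta_\omega\in\mathcal H_0$ has $\mu(\theta_\omega)\ge\bar\mu$. This proves (b). Part (c) is (b) with $H(x,b)=|b-\theta_0(x)|^2$. ∎

## B Proof of Theorem 2 and Corollary 1

In this appendix norms are taken under $Q$, or under the measure of the slice or grid. Give $\mathcal X$ the maximum of the block metrics. Write $R(u)$ for $x\mapsto R(x,u(x))$, and call a slice or grid *stable* with constant $c$ if
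$$
\|R(u)\|\ge c\|u\|\quad\text{for all admissible }u.
$$
By Assumption 2, statement (a) is stability of the whole model.

Stability implies regularity; for full rank, apply it to $su$ and let $s\to0$. A regular grid is stable, by full rank near zero and by compactness away from zero.

**Lemma 2.** *For each $\eta>0$ there are $\lambda\in[1/2,1)$ and $h>0$ such that, if $\operatorname{dist}(x,x')\le h$ and $\theta_0(x')+u\in\Theta$, then*
$$
\theta_0(x)+\lambda u\in\Theta,\qquad |R(x,\lambda u)-R(x',u)|\le\eta|u|.\tag{B.1}
$$

*Proof.* Write
$$
\theta_0(x)+\lambda u=\lambda\{\theta_0(x')+u\}+(1-\lambda)\Big\{\theta_0(x')+\frac{\theta_0(x)-\theta_0(x')}{1-\lambda}\Big\}.
$$
The range of $\theta_0$ is a compact subset of the interior of $\Theta$. So for fixed $\lambda$ and small $h$, both terms in braces lie in $\Theta$. For the second claim, use $R(x,u)=\int_0^1\Phi_\theta(x,\theta_0(x)+su)u\,ds$ and the uniform continuity of $\Phi_\theta$, taking $\lambda$ near one and then $h$ small. ∎

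Below, $c$ is the stability constant at hand and we take $\eta=c/4$, so that $c\lambda-\eta\ge c/4$. One immediate consequence is that if $(B,z)$ is stable with constant $c$, then $(B,z')$ is stable with constant $c/4$ for all $z'$ near $z$. By compactness, if all slices with a given $B$ are stable, they share a constant.

### B.1 (a) implies (b) and (c)

Let $u$ be admissible on $(B,z)$, and put $\delta(x)=\lambda u(x_{-B})1\{\operatorname{dist}(x_B,z)\le h\}$. Only parameters in $K(B)$ move, so $\delta$ obeys the exclusions, and it is admissible by (B.1). If $\pi>0$ is the probability of the ball, then
$$
c\lambda\sqrt\pi\,\|u\|\le\|R(\delta)\|\le\sqrt\pi\,(\|R(u)\|+\eta\|u\|).
$$
Thus the slice is stable.

Next take a grid with each $G_j$ being $h$-dense. Let $e(x)$ replace each block of $x$ by a nearest grid point. Each node has a preimage of positive probability. For an admissible $u$ on the grid, apply (a) to $\delta(x)=\lambda u(e(x))$. By (B.1), the grid is stable in the norm weighted by these probabilities, and hence regular. Any $x$ can be included in such a grid.

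### B.2 (c) implies (a)

Fix $x$ and a regular grid containing it. Replace each point of each $G_j$, independently, by a draw from $Q_j$ conditioned on the ball of radius $h$ about that point. Write $e'$ for the new position of node $e$.

Let $\delta$ be admissible for the whole model. Then $e\mapsto\lambda\delta(e')$ is admissible on the original grid, and (B.1) gives
$$
\sum_e|\delta(e')|^2\le(4/c)^2\sum_e|R(e',\delta(e'))|^2 .
$$
Each $e'$ has law $Q$ conditioned on the ball about $e$. Taking expectations bounds the integral of $|\delta|^2$ over the ball about $x$ by $C\|R(\delta)\|^2$. Finitely many such balls cover $\mathcal X$.

### B.3 (b) implies (a)

We show that every slice is stable, by downward induction on $|B|$. A slice $(B,z)$ is itself a model of the same form, with blocks $[d]\setminus B$ and parameters $K(B)$. Its own slices are slices of the original model. It therefore suffices to prove the induction step for $B=\emptyset$, allowing $d=0$. We assume that the model is regular and that all slices $(A,x_A)$ with $A\neq\emptyset$ are stable, necessarily with a common constant.

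*Step 1: a pointwise bound.* For admissible $\delta$, put
$$
N_A(x_A)=\|\delta(x_A,\cdot)\|_{L_2(Q_{-A})},\qquad R_A(x_A)=\|R(\delta)(x_A,\cdot)\|_{L_2(Q_{-A})}.
$$
For $A\neq\emptyset$, write $\delta=\delta^++\delta^-$, where $\delta^+$ keeps the components in $K(A)$. Since $\Theta$ is a box, $\delta^+(x_A,\cdot)$ is admissible on $(A,x_A)$. Also $|R(\delta^+)-R(\delta)|\le C|\delta^-|$.

For $k\notin K(A)$, the set $A\cap S_k$ is a proper subset of $A$. Because $Q$ is a product measure, $\|\delta_k(x_A,\cdot)\|\le N_{A\cap S_k}(x_{A\cap S_k})$. Stability of the slice now gives
$$
N_A(x_A)\le C\Big\{R_A(x_A)+\sum_{A'\subsetneq A}N_{A'}(x_{A'})\Big\}.\tag{B.2}
$$
Since $N_\emptyset=\|\delta\|$ and $N_{[d]}(x)=|\delta(x)|$, iteration yields
$$
|\delta(x)|\le C_0\Big\{\|\delta\|+\sum_{A\ne\emptyset}R_A(x_A)\Big\}.\tag{B.3}
$$
Each $R_A$ has $L_2$ norm $\|R(\delta)\|$.

*Step 2: two applications of Theorem 1.* Suppose stability fails. Then there are admissible $\delta^n$ with $s_n=\|\delta^n\|>0$ and $\|R(\delta^n)\|/s_n\to0$. Since $s_n$ is bounded, $\|R(\delta^n)\|\to0$. The model is identified, so Theorem 1(c), applied to the criterion $|R|^2$, gives $s_n\to0$.

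Put $u^n=\delta^n/s_n$. By (B.3), $|u^n|\le C_0+\zeta_n$ with $\zeta_n\ge0$ and $\|\zeta_n\|\to0$. Let $\bar u^n$ truncate each component of $u^n$ to $[-C_0,C_0]$. Then $\bar u^n$ obeys the exclusions, $s_n\bar u^n$ is admissible, and $\|u^n-\bar u^n\|\to0$.

Since $R$ is Lipschitz in $u$, we have $\|R(s_n\bar u^n)\|/s_n\to0$. Since $s_n\bar u^n\to0$ uniformly, it follows that $\|J\bar u^n\|\to0$.

Now apply Theorem 1(c) to the criterion $|J(x)b|^2$ on $[-C_0,C_0]^{d_\theta}$. By full rank its only minimizer is zero, so $\|\bar u^n\|\to0$. This contradicts $\|u^n\|=1$ and proves (a).

Finally, insert $\|\delta\|\le C\|R(\delta)\|$ into (B.3). Jensen's inequality gives $\|R_A\|_{L_q}\le\|R(\delta)\|_{L_q}$ for $q\ge2$, and (3.2) follows. ∎

### B.4 Corollary 1

Apply Theorem 2 to the reduced form $J(x)b$. It shows that every slice has full rank if and only if $\|Ju\|\ge c\|u\|$ for all perturbations $u$. Since $|R(x,u)-J(x)u|=o(|u|)$ uniformly in $x$, this is equivalent to curvature on a small supremum-norm ball. ∎

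## C Proof of Theorem 3

The first lemma is a standard dimension count; compare Sauer et al. (1991).

**Lemma 3.** *Let $M(w)$ and $f(w)$ be locally Lipschitz on a subset of $\mathbb R^s$, where the matrix $M(w)$ has full row rank $t>s$. The set of $a$ such that $M(w)a=f(w)$ for some $w$ is Lebesgue null.*

*Proof.* Cover the domain by countably many relatively open sets, on each of which a fixed set of $t$ columns is invertible. There the corresponding $t$ coordinates of $a$ are locally Lipschitz functions of $w$ and the other coordinates. The solutions thus lie in a locally Lipschitz image of a subset of $\mathbb R^{s+\dim a-t}$, which is null. ∎

Polynomials of degree $2m^d$ can interpolate arbitrary values at $2m^d$ distinct points, and arbitrary gradients at $m^d$ distinct points.

Let $y$ list $m-1$ points in each block. Let $G(x,y)$ be the grid obtained by adding the blocks of $x$, with its $m^d$ nodes labeled by their indices. An *entry* is one value $\vartheta_k(e_{S_k})$ of an array on this grid.

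If $x$ is fixed and the points of $y$ are drawn independently from the $Q_j$, then $\theta_0$ almost surely takes distinct values at distinct nodes. Indeed, of any two nodes, one uses a random point that the other does not. Condition on all other points and apply Assumption 3(ii). The same holds for grids of any size.

**Lemma 4.** *Let $d_F<r$ and fix $y$. For almost every $a$, the following holds at every $x$ for which the values $\Phi_a(\theta_0(e))$, $e\in G(x,y)$, are distinct. Every solution of either equation in (3.1) for $\Phi_a$ on $G(x,y)$ has all its restricted entries equal to zero.*

*Proof.* Fix a nonempty set $\mathcal C$ of restricted entries, to be exactly the nonzero ones. There are finitely many choices. Let $\mathcal E$ be the set of nodes that use an entry of $\mathcal C$. Each restricted entry is used by at least $m$ nodes, and each node uses $d_\theta$ entries. Hence $|\mathcal E|\ge m$ and $m|\mathcal C|\le d_\theta|\mathcal E|$.

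Let $w$ list $x$, the entries in $\mathcal C$, and the unrestricted entries at the nodes of $\mathcal E$. Since $|\mathcal E|(1-d_\theta/m)\ge m-d_\theta>d_X$,
$$
\dim w\le d_X+d_\theta|\mathcal E|/m+(r-1)|\mathcal E|<r|\mathcal E|.
$$
The $r|\mathcal E|$ equations at the nodes of $\mathcal E$ are affine in $a$, with coefficients locally Lipschitz in $w$.

For the nonlinear equation, $u(e)\neq0$ on $\mathcal E$, and different nodes have different reduced forms. So at a solution the $2|\mathcal E|$ points $\theta_0(e)$ and $\theta_0(e)+u(e)$ are distinct. On the set of $w$ with this property, interpolation of values shows that the equations have full row rank in $a$.

For the linear equation, the points $\theta_0(e)$ are distinct and the directions $u(e)$ are nonzero. Interpolation of gradients again gives full row rank. Lemma 3 applies in both cases. ∎

**Part (a).** Fix $(x,y)$ such that $\theta_0$ separates the nodes. For almost every $a$, three things hold:

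* the conclusion of Lemma 4;
* $\Phi_a\circ\theta_0$ separates the nodes;
* with the restricted parameters held at $\theta_0(x)$, no other value of the unrestricted ones reproduces $\Phi_a(\theta_0(x))$, by Lemma 3 with $s=d_F<r$.

For such $a$, every solution on $G(x,y)$ agrees with $\theta_0$ at $x$. The set of $(a,x,y)$ where this conclusion fails is the projection of a $\sigma$-compact set, so it is Borel. By Fubini's theorem, for almost every $a$ the conclusion holds for almost every independent draw of $(x,y)$.

Each node of this random grid has law $Q$. So any $\theta\in\mathcal H$ that reproduces the reduced form almost everywhere solves the grid equations almost surely. Hence $\theta=\theta_0$ almost everywhere.

**Part (b).** Fix $x^0$. Choose $y^1,\dots,y^{d_X+1}$ so that $\theta_0$ separates the nodes of the larger grid formed from $x^0$ and all these points. By continuity this remains true for $x$ in a neighborhood $U$ of $x^0$.

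Suppose that, for some $x\in U$, each $G(x,y^l)$ has two nodes with the same value of $\Phi_a\circ\theta_0$. Each such pair includes a node other than $x$, and that node belongs to no other pair. The resulting $r(d_X+1)$ equations thus have full row rank in $a$, while $x$ has dimension $d_X$. By Lemma 3, this happens only for a null set of $a$.

For almost every $a$, therefore, each $x\in U$ lies in a grid to which Lemma 4 applies. On that grid the restricted entries of any solution vanish. Regularity of the one-point slices makes the unrestricted entries vanish too, so the grid is regular. Finitely many sets $U$ cover $\mathcal X$, which gives Theorem 2(c).

**Part (c).** Let $J^+(x)$ be the Moore–Penrose right inverse of the unrestricted columns, padded with zeros. If some parameter is restricted, let $\nu(x)$ be its coordinate vector. Otherwise let $\nu(x)$ be a measurable unit vector in the kernel of $J(x)$. In either case $\nu(x)$ is orthogonal to the range of $J^+(x)$.

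For small $s>0$, the map $w\mapsto w-R(x,s\nu(x)+J^+(x)w)$ is a contraction of a small ball in $\mathbb R^r$, uniformly in $x$. Its fixed point $w(x)$ is measurable. Then $\theta_0+s\nu+J^+w$ belongs to $\mathcal H$, differs from $\theta_0$ everywhere, and has the same reduced form. ∎

## D Proofs for Deep Learning and Inference

### D.1 Proof of Theorem 4

We use a standard oracle inequality.

**Lemma 5.** *Let $\mathcal F$ be uniformly bounded, with log covering number at most $Cn\epsilon_n^2$ at supremum-norm radius $1/n$. Let $f_0$ be bounded and within $C\epsilon_n$ of some $f_n\in\mathcal F$. Suppose a loss is uniformly Lipschitz in $f(x)$, and its expectation $\mathcal L$ satisfies*
$$
c\|f-f_0\|^2-\kappa^2\le\mathcal L(f)-\mathcal L(f_0)\le C\|f-f_0\|^2+\kappa^2\quad\text{on }\mathcal F.
$$
*Then the empirical minimizer obeys $\|\hat f-f_0\|\le C(\epsilon_n+\kappa)$ with probability at least $1-2e^{-n\epsilon_n^2}$.*

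*Proof.* The difference between the losses at $f$ and $f_0$ is bounded and has variance at most $C\|f-f_0\|^2$. Apply Bernstein's inequality on a $1/n$-net and extend by the Lipschitz property. With the stated probability, the sample mean of this difference is within $C(\epsilon_n\|f-f_0\|+\epsilon_n^2)$ of its expectation for all $f\in\mathcal F$. Comparing $\hat f$ with $f_n$ gives
$$
c\|\hat f-f_0\|^2\le C\epsilon_n^2+2\kappa^2+C\epsilon_n\|\hat f-f_0\|,
$$
which implies the claim. ∎

For Theorem 4 take $\kappa=0$. The lower bound is Theorem 2(a), and the upper bound follows from Assumption 2(iii). ∎

### D.2 Proof of Theorem 5

Since $\theta_0(x)$ is an interior minimizer of $\rho(x,\cdot)$, we have $E[\ell_\theta(Y,T,\theta_0(X))\mid X]=0$. Put $\Gamma=g\Lambda$ and use Lebesgue norms. Applying Theorem 2(a) to $\theta_0+su$ and letting $s\to0$ gives
$$
\int u'\Gamma u\,dx\ge c\|u\|^2\tag{D.1}
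$$
for bounded $u\in\mathcal U$, and then by density for all $u\in\mathcal U$.

**Lemma 6.** *Let $\Gamma$ be bounded and satisfy (D.1), and let $f$ be bounded. There is a unique $v\in\mathcal U$ with $\int u'\Gamma v=\int u'f$ for all $u\in\mathcal U$, and $\|v\|_\infty\le C\|f\|_\infty$.*

*Proof.* The Lax–Milgram theorem gives existence, uniqueness, and $\|v\|\le C\|f\|_\infty$. Let $N_A=\operatorname{ess\,sup}_{x_A}\|v(x_A,\cdot)\|$. For $A\ne\emptyset$, split $v=v^++v^-$ as in Section B.3.

For a measurable set $E$ of values of $x_A$, the function $u=1_E(x_A)v^+$ lies in $\mathcal U$. Hence
$$
c\|u\|^2\le\int u'\Gamma v^+=\int u'(f-\Gamma v^-)\le C\|u\|\,|E|^{1/2}\Big(\|f\|_\infty+\sum_{A'\subsetneq A}N_{A'}\Big).
$$
As $E$ is arbitrary, $N_A\le C(\|f\|_\infty+\sum_{A'\subsetneq A}N_{A'})$. Induction up to $A=[d]$ completes the proof. ∎

Part (a) is the case $f=gH_\theta'$. For (b), put $\delta=\theta-\theta_0\in\mathcal U$. Taylor expansion and (4.1) give
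$$
E\psi(W,\theta,v)-\mu_0=E[H_\theta\delta]-E[v'\Lambda\delta]+O(\|\delta\|^2)=-E[(v-v_0)'\Lambda\delta]+O(\|\delta\|^2).
$$

For (c), single out one scalar coordinate and write $x=(s,\tilde x)$. Let $v^+$ keep the components of $v_0$ that may depend on $s$, and put $v^-=v_0-v^+$. Let $\tilde{\mathcal U}$ be the space of functions of $\tilde x$ with only those components, subject to their exclusions.

Test (4.1) against $1_E(s)u(\tilde x)$, with $u$ in a countable dense subset of $\tilde{\mathcal U}$. For almost every $s$,
$$
\int u'\Gamma(s,\cdot)v^+(s,\cdot)\,d\tilde x=\int u'\{f(s,\cdot)-\Gamma(s,\cdot)v^-\}\,d\tilde x\quad\text{for all }u\in\tilde{\mathcal U}.
$$
The same test functions, and continuity of $\Gamma$, show that (D.1) holds on $\tilde{\mathcal U}$ at every $s$.

Write the last display as $\mathcal A(s)v^+(s,\cdot)=\beta(s)$, integrating each component over the variables it excludes. By Lemma 6, $\mathcal A(s)$ is invertible on the Banach space of bounded elements of $\tilde{\mathcal U}$, with a uniformly bounded inverse. The function $v^-$ is bounded and free of $s$. So $\mathcal A$ and $\beta$ are Hölder-$p$ in $s$, in the operator and supremum norms. Since inversion is smooth, $s\mapsto v^+(s,\cdot)$ is Hölder-$p$ as a map into $L_\infty$.

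This holds for every scalar coordinate. By Bernstein's theorem, a bounded function that is uniformly Hölder-$p$ in each coordinate separately, for noninteger $p$, has a jointly Hölder-$p$ version (Nikol'skii, 1975; Krantz, 1983). On the cube, apply it after a higher-order reflection across each face and a smooth cutoff. ∎

### D.3 Proof of Theorem 6

Condition on the first fold and put $\hat\delta=\hat\theta-\theta_0$. Let $\mathcal L$ be the expectation of (4.2). By (4.1) and the bounded derivatives, uniformly over the clipped networks,
$$
\mathcal L(v)-\mathcal L(v_0)=\tfrac12E[(v-v_0)'\Lambda(v-v_0)]+O(\|\hat\delta\|\,\|v-v_0\|).
$$
By (D.1) and Theorem 5(c), Lemma 5 applies with $\kappa=C\|\hat\delta\|$. Together with Theorem 4, this gives $\|\hat\delta\|+\|\hat v-v_0\|=O_p(\epsilon_n)$.

Since $p>d_*/2$, we have $\epsilon_n^2=o(n^{-1/2})$. By Theorem 5(b), the conditional bias on the third fold is $o_p(n^{-1/2})$. Also $\psi(\cdot,\hat\theta,\hat v)-\psi(\cdot,\theta_0,v_0)$ has $L_2$ norm $O_p(\epsilon_n)$. Chebyshev's inequality on each fold gives
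$$
\hat\mu=\frac1n\sum_{i=1}^n\psi(w_i,\theta_0,v_0)+o_p(n^{-1/2}).
$$
The scores are bounded and converge in $L_2$, so $\hat\Psi\to_p\Psi$. The central limit theorem finishes the proof. ∎

## References

Abbring, J. H., and Ø. Daljord (2020). Identifying the discount factor in dynamic discrete choice models. *Quantitative Economics* 11.

Aldous, D. J. (1981). Representations for partially exchangeable arrays of random variables. *Journal of Multivariate Analysis* 11.

Austin, T. (2008). On exchangeable random variables and the statistics of large graphs and hypergraphs. *Probability Surveys* 5.

Chen, X., V. Chernozhukov, S. Lee, and W. K. Newey (2014). Local identification of nonparametric and semiparametric models. *Econometrica* 82.

Chen, X., and D. Pouzo (2012). Estimation of nonparametric conditional moment models with possibly nonsmooth generalized residuals. *Econometrica* 80.

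Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

Chernozhukov, V., W. K. Newey, V. Quintas-Martínez, and V. Syrgkanis (2021). Automatic debiased machine learning via Riesz regression. arXiv:2104.14737.

Diaconis, P., and S. Janson (2008). Graph limits and exchangeable random graphs. *Rendiconti di Matematica* 28.

Farrell, M. H., T. Liang, and S. Misra (2021). Deep learning for individual heterogeneity: An automatic inference framework. arXiv:2010.14694.

Goeree, M. S. (2008). Limited information and advertising in the U.S. personal computer industry. *Econometrica* 76.

Hoover, D. N. (1979). Relations on probability spaces and arrays of random variables. Preprint, Institute for Advanced Study.

Kallenberg, O. (2005). *Probabilistic Symmetries and Invariance Principles.* Springer.

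Krantz, S. G. (1983). Lipschitz spaces, smoothness of functions, and approximation theory. *Expositiones Mathematicae.*

Lee, Y. K., E. Mammen, and B. U. Park (2012). Flexible generalized varying coefficient regression models. *Annals of Statistics* 40.

Magnac, T., and D. Thesmar (2002). Identifying dynamic discrete decision processes. *Econometrica* 70.

Mammen, E., O. Linton, and J. Nielsen (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Annals of Statistics* 27.

Mammen, E., and J. P. Nielsen (2003). Generalised structured models. *Biometrika* 90.

McManus, D. A. (1992). How common is identification in parametric models? *Journal of Econometrics* 53.

Milgrom, P. R., and R. J. Weber (1985). Distributional strategies for games with incomplete information. *Mathematics of Operations Research* 10.

Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica* 62.

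Newey, W. K., and J. L. Powell (2003). Instrumental variable estimation of nonparametric models. *Econometrica* 71.

Nikol'skii, S. M. (1975). *Approximation of Functions of Several Variables and Imbedding Theorems.* Springer.

Rothenberg, T. J. (1971). Identification in parametric models. *Econometrica* 39.

Saldi, N. (2023). Common information approach for static team problems with Polish spaces and existence of optimal policies. arXiv:2309.07571.

Sauer, T., J. A. Yorke, and M. Casdagli (1991). Embedology. *Journal of Statistical Physics* 65.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics* 48.

Stone, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation. *Annals of Statistics* 22.

van der Laan, L., A. Bibaut, N. Kallus, and A. Luedtke (2025). Automatic debiased machine learning for smooth functionals of nonparametric M-estimands. arXiv:2501.11868.

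Yüksel, S. (2020). A universal dynamic program and refined existence results for decentralized stochastic control. *SIAM Journal on Control and Optimization* 58.
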